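# Community Detection by the Column-Normalized Non-Backtracking Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing and Wang (2020) cluster a network using an asymmetric matrix whose columns have unit Euclidean length, and suggest estimating the number of communities from it. We apply their normalization to the non-backtracking matrix and prove that the noise eigenvalues then lie asymptotically in the unit disc. The model is the multigraph degree-corrected stochastic blockmodel with a fixed number $K$ of communities, conditioned on its degrees and block edge counts. Mixed memberships are allowed. Apart from a nondegeneracy condition, we assume only that the largest degree satisfies $d_{\max}=o(\sqrt m)$, where $m$ is the smallest nonzero block count. No moment of the degrees needs to be bounded. The eigenvalues at a fixed distance outside the disc are within $O_P(d_{\max}/\sqrt m)$ of those of an explicit $K\times K$ matrix. Counting them asymptotically never overestimates $K$, and is consistent when all $K$ population eigenvalues exceed the cutoff by a fixed margin. In that case, for pure memberships and balanced communities, we also bound the eigenvector error and a degree-weighted Hamming error. For pure memberships, the results extend to simple graphs whose probability matrix has bounded Frobenius norm. The proof rests on a sharp inequality at a single node, which bounds the second moment of the characteristic polynomial throughout the open unit disc.

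**Keywords:** community detection; degree-corrected stochastic blockmodel; column normalization; non-backtracking matrix; number of communities

**MSC[2020]:** 62H30; 60B20; 05C80

## 1 Introduction

Community detection seeks to divide a network into groups of nodes with similar connection patterns. The degree-corrected stochastic blockmodel (DCSBM) of Karrer and Newman (2011) is the standard model when degrees are heterogeneous. Spectral methods for it differ mainly in how they normalize. SCORE (Jin, 2015) takes ratios of eigenvectors, and RSC (Qin and Rohe, 2013) uses a regularized Laplacian $L_\tau$. The NPCC method of Qing and Wang (2020) rescales every column of $L_\tau$ to unit Euclidean length. The resulting matrix $N^{L_\tau}$ worked well in their experiments with communities of unequal densities. They left open its error analysis and its use for estimating the number of communities $K$.

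To read $K$ from a spectrum, one has to know where the noise ends. No fixed cutoff works for $N^{L_\tau}$. A star with $k$ leaves gives it the eigenvalue $k^{1/4}$ for every $\tau$, and blockmodels of constant mean degree contain arbitrarily large star components.

The non-backtracking matrix $B$ (Krzakala et al., 2013) is unaffected by such trees. Its noise radius is the square root of its Perron eigenvalue. The upper bound was proved by Bordenave, Lelarge and Massoulié (2018) for blockmodels, by Gulikers, Lelarge and Massoulié (2017) for DCSBM with bounded weights, and by Stephan and Massoulié (2022) for inhomogeneous graphs. Related estimators of $K$ are studied by Le and Levina (2022) and Stephan and Zhu (2024). Two difficulties remain. The sharp forms of these bounds need the largest expected degree to be $n^{o(1)}$. Moreover, the radius is set by the hubs or by the densest community, whose noise can hide the structure of all other communities. Newman (2013) proposed an $\ell_1$ normalization of $B$ for broad degree distributions, on heuristic and numerical grounds.

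In this paper we apply the Euclidean column normalization of Qing and Wang to $B$ in place of $L_\tau$. We work in the multigraph DCSBM with fixed $K$, under a nondegeneracy condition and the condition $d_{\max}=o(\sqrt m)$, where $m$ is the smallest nonzero block count. There are three contributions.

1. The noise radius of the normalized matrix $N^B$ is at most $1+o_P(1)$ for every such degree sequence. Bounded degrees, polynomially growing degrees and heavy tails are covered by one proof.
2. We locate the outliers up to an additive error $O_P(d_{\max}/\sqrt m)$. This gives an estimator of $K$ whose cutoff does not depend on the network. It can find communities whose eigenvalues are far below the Kesten–Stigum threshold of $B$.
3. For pure memberships and balanced communities, the leading eigenvectors are correlated with the communities whenever all $K$ population eigenvalues stay a fixed distance outside the unit disc. A degree-weighted Hamming error tends to zero when these eigenvalues diverge.

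Bounding a spectral radius through tightness of the characteristic polynomial is the method of Bordenave, Chafaï and García-Zelada (2022), which Coste (2023) extended to sparse directed graphs. Mohanty and Rajaraman (2025) bounded second moments of non-backtracking determinants and obtained Friedman's (2008) theorem up to a constant factor. Bordenave, Qiu and Zhang (2020) used high traces to treat a uniform permutation times a fixed matrix with subpolynomial row supports. Anticommuting variables for sparse matrices go back at least to Mirlin and Fyodorov (1991), and generating matchings by Wick's rule is classical. The main new step here is Lemma 5, a multilinear inequality whose constant is exactly one under the Euclidean column normalization. It can therefore be multiplied over all nodes without loss.

Section 2 describes the model. Section 3 gives the algorithm, its population analysis and the main theorems. Section 4 works out three examples, and Section 5 discusses limitations. The theorems are proved in the Appendix.

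## 2 Problem Formulation and Review of DCSBM

Consider $n$ nodes, where node $i$ carries $d_i\ge1$ half-edges. Let $\mathcal E$ be the set of half-edges and $v(e)$ the node of $e$. We write $e\in i$ when $v(e)=i$. A multigraph is given by a perfect matching of $\mathcal E$, which we identify with its symmetric permutation matrix $\Pi$. With $\mathcal I_{ie}=1\{e\in i\}$, the adjacency matrix is $A=\mathcal I\Pi\mathcal I'$.

A prime denotes the transpose, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Eigenvalues are counted with algebraic multiplicity. The constants $C,c>0$ may change from line to line.

### 2.1 The degree-corrected stochastic blockmodel

Each half-edge has a fixed, unobserved type $\sigma(e)\in\{1,\dots,K\}$. Let $(m_{kl})$ be a symmetric matrix of nonnegative integers with even diagonal, such that $m_k=\sum_l m_{kl}>0$ is the number of half-edges of type $k$. **The matching $\Pi$ is uniform among those in which exactly $m_{kl}$ half-edges of type $k$ are matched to type $l$.** Put
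$$m=\min\{m_{kl}:m_{kl}>0\}.$$
Memberships are *pure* if all half-edges of each node $i$ have the same type $\sigma(i)$. This case is the microcanonical DCSBM of Peixoto (2017).

The model is a conditional version of the usual one. Let $\Omega=\Theta P\Theta'$, where $\Theta\ge0$ is $n\times K$ and $P\ge0$ is symmetric. Independently place $\mathrm{Poisson}(\Omega_{ij})$ edges between $i<j$ and $\mathrm{Poisson}(\Omega_{ii}/2)$ loops at $i$. Give the two ends of an edge the types $(k,l)$ with probability proportional to $\Theta_{ik}P_{kl}\Theta_{jl}$. Conditioning on the typed degrees and on $(m_{kl})$ gives the model above. When each row of $\Theta$ has one nonzero entry, this is the original DCSBM of Karrer and Newman.

For pure memberships, our results also transfer to the simple graph with independent $\mathrm{Bernoulli}(\Omega_{ij})$ edges, provided $\|\Omega\|_F=O(1)$. Indeed, its likelihood ratio with respect to the Poisson model has second moment
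$$e^{\operatorname{tr}\Omega/2}\prod_{i<j}e^{\Omega_{ij}}(1-\Omega_{ij}+\Omega_{ij}^2)\le \exp\big(\sqrt K\|\Omega\|_F+\|\Omega\|_F^2\big).$$
In both transfers, the assumptions and population quantities refer to the realized degrees and block counts.

## 3 Non-Backtracking Principal Component Clustering (NBPCC)

### 3.1 The algorithm of NBPCC

The non-backtracking matrix has $B_{ef}=1$ if $f$ and the partner of $e$ are distinct half-edges of one node, and $B_{ef}=0$ otherwise. Column $f$ contains $d_{v(f)}-1$ ones. Scaling each nonzero column to unit length gives
$$N^B=\Pi Q,\qquad Q_{ef}=\begin{cases}(d_i-1)^{-1/2},& e,f\in i,\ e\ne f,\\ 0,&\text{otherwise.}\end{cases}$$
Multiplying a vector by $N^B$ takes $O(|\mathcal E|)$ operations.

> **Algorithm 1 (NBPCC).** Input: $A$ and a small fixed margin $\epsilon>0$. Output: $\hat K$ and labels $\hat\sigma$.
>
> 1. Let $\hat K$ be the number of eigenvalues of $N^B$ with modulus above $1+\epsilon$, and let $\mathcal X$ be their real invariant subspace.
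> 2. Let the columns of $\hat V$ be an orthonormal basis of $\mathcal I\mathcal X\subset\mathbb R^n$.
> 3. Scale the rows of $\hat V$ to unit length, replacing a zero row by any unit vector. Apply k-means with $\hat K$ clusters and weights $d_i^2$. A constant-factor approximate minimizer suffices.

### 3.2 Population analysis of NBPCC

Let $\Phi$ be the $|\mathcal E|\times K$ matrix with $\Phi_{ek}=1\{\sigma(e)=k\}/\sqrt{m_k}$. Define
$$\Gamma_{kl}=\frac{m_{kl}}{\sqrt{m_km_l}},\qquad \nu=\Phi'Q\Phi .$$
For pure memberships, $\nu$ is diagonal with entries
$$\nu_k=\frac1{m_k}\sum_{\sigma(i)=k}d_i\sqrt{d_i-1}.$$
We make the following assumptions as $n\to\infty$.

**(A1)** $K$ is fixed and $d_{\max}/\sqrt m\to0$.

**(A2)** The smallest eigenvalue of $\nu$ is at least a constant $c_0>0$.

For pure memberships, (A2) holds as soon as a fixed positive fraction of the half-edges of each community is not at leaves. The population matrix is
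$$M=\nu^{1/2}\Gamma\nu^{1/2},$$
and its eigenvalues are ordered so that $|\mu_1|\ge\dots\ge|\mu_K|$. For pure memberships, we also set
$$\rho_k=\frac1{m_k}\sum_{\sigma(i)=k}d_i^2,\qquad V_{ik}=\frac{d_i\,1\{\sigma(i)=k\}}{\sqrt{m_k\rho_k}},\qquad \bar\Omega_{ij}=\frac{d_id_j\,m_{\sigma(i)\sigma(j)}}{m_{\sigma(i)}m_{\sigma(j)}}.$$

**Lemma 1.** *Assume pure memberships and (A2). The matrices $M$ and $\bar\Omega\operatorname{diag}(\sqrt{d_j-1}/d_j)$ have the same nonzero eigenvalues. If $\Gamma$ is nonsingular, then $V$ is an orthonormal basis for the range of the second matrix, and two normalized rows of $V$ coincide exactly when their nodes share a community.*

*Proof.* We have $\bar\Omega=(\mathcal I\Phi)\Gamma(\mathcal I\Phi)'$ and $(\mathcal I\Phi)'\operatorname{diag}(\sqrt{d_j-1}/d_j)(\mathcal I\Phi)=\nu$, which gives the first claim. The others follow from $\mathcal I\Phi=V\operatorname{diag}(\sqrt{\rho_k})$. ∎

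For large degrees, the second matrix is close to $\bar\Omega\operatorname{diag}(d_j^{-1/2})$. This is the population version of the column-normalized adjacency matrix, which is the limit of $N^{L_\tau}$ as $\tau\to\infty$.

### 3.3 Spectral analysis of $N^B$

We first isolate the noise in a more general setting, the *class model*. Here $\mathcal E$ is divided in an arbitrary fixed way into $q$ nonempty classes $\mathcal E_a$ of sizes $m_a$, with minimum $m$. An involution $a\mapsto\bar a$ is given, with $m_{\bar a}=m_a$ and with $m_a$ even if $\bar a=a$. The matching $\Pi$ is uniform among those that map each $\mathcal E_a$ onto $\mathcal E_{\bar a}$. The model of Section 2.1 becomes a class model, with $q\le K^2$, after conditioning on the type of the partner of every half-edge.

Let $a(e)$ be the class of $e$. Put $U_{ea}=1\{a(e)=a\}/\sqrt{m_a}$ and $S_{ab}=1\{b=\bar a\}$, so that $\Pi U=US$. Define
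$$W=\Pi-USU',\qquad \chi(z)=\det(I-zWQ),\qquad G(z)=(I-zWQ)^{-1}W .$$
For a vector $w$, put $\|w\|_*=\|w\|+m^{1/4}\|w\|_\infty$.

**Theorem 2.** *Fix $q$ and $r,\delta\in(0,1)$. There is a constant $C$ such that every class model with $m\ge C$ and $d_{\max}\le\sqrt m$ has an event $\mathcal H$ of probability at least $1-\delta$ with the following properties. On $\mathcal H$, the spectral radius of $WQ$ is less than $1/r$. For all deterministic real vectors $u,w$,*
$$\mathbb E\Big[1_{\mathcal H}\sup_{|z|\le r}|u'G(z)w|^2\Big]\le \frac{C\|u\|^2\|w\|_*^2}{m}.\tag{3.1}$$

The constant does not depend on the degrees. The next theorem is our main result.

**Theorem 3.** *In the model of Section 2.1, assume (A1) and (A2).*

1. *For every fixed $\epsilon>0$, with probability tending to one, $N^B$ has at most $\operatorname{rank}\Gamma\le K$ eigenvalues of modulus above $1+\epsilon$.*
2. *Fix $\varrho>1$ and suppose that all $|\mu_k|$ stay bounded away from $\varrho$. With probability tending to one, the eigenvalues of $N^B$ of modulus above $\varrho$ can be paired one-to-one with the $\mu_k$ of modulus above $\varrho$. Paired values differ by $O_P(d_{\max}/\sqrt m)$.*

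*In particular, $\mathbb P(\hat K\le K)\to1$. If $|\mu_K|\ge1+2\epsilon$, then $\mathbb P(\hat K=K)\to1$.*

### 3.4 Bound of the weighted Hamming error rate of NBPCC

For the labels we add a balance condition between communities. It allows heavy tails within each community.

**(A3)** Memberships are pure, and the ratios $m_k/m$, $\nu_k/\nu_l$ and $\rho_k/\rho_l$ are bounded.

Define
$$\mathrm{Hamm}_d(\hat\sigma,\sigma)=\min_{\pi}\frac{\sum_i d_i^2\,1\{\pi(\hat\sigma(i))\ne\sigma(i)\}}{\sum_i d_i^2},$$
where $\pi$ runs over permutations of the labels.

**Theorem 4.** *Assume (A1)–(A3) and $|\mu_K|\ge1+2\epsilon$. With probability tending to one, $\hat V$ has $K$ columns. The largest principal angle between the ranges of $\hat V$ and $V$ and the weighted Hamming error satisfy*
$$\tan\angle(\hat V,V)=O_P(|\mu_K|^{-1}),\qquad \mathrm{Hamm}_d(\hat\sigma,\sigma)=O_P(\mu_K^{-2}).$$

The first bound keeps the angle away from $\pi/2$ in probability, however small the fixed margin is. The second gives consistency when $|\mu_K|\to\infty$.

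## 4 Examples

**Example 1 (regular graphs).** Take $K=1$ and $d_i=d$, where $3\le d=o(n)$. Then $N^B=B/\sqrt{d-1}$. By the Ihara–Bass formula, each eigenvalue $\alpha$ of $A$ gives two eigenvalues of $N^B$, the roots of $\lambda+\lambda^{-1}=\alpha/\sqrt{d-1}$. Theorem 3 therefore bounds the nontrivial eigenvalues of $A$ by $(2+o_P(1))\sqrt{d-1}$. For fixed $d$, this recovers Friedman's theorem (Friedman, 2008; Bordenave, 2020). Since the two roots have product one, the noise radius cannot be lowered below one.

**Example 2 (heavy tails).** Take two communities with the same degree sequence, and fix $\lambda=(m_{11}-m_{12})/m_1$ with $0<|\lambda|<1$. Then
$$\mu_2=\lambda\,\frac{\sum_i d_i\sqrt{d_i-1}}{\sum_i d_i}.$$
Suppose the degrees follow a power law with exponent in $(2,5/2)$, truncated at a level that diverges and is $o(\sqrt n)$. The mean degree is bounded and the variance diverges. Theorems 3 and 4 apply, with $|\mu_2|\to\infty$.

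**Example 3 (unequal densities).** Take three communities of equal size with degrees $10$, $10$ and $D$, where $100\le D=o(\sqrt n)$. Each sparse community matches 70% of its half-edges internally, 10% to the other sparse community and 20% to the dense one.

The vector $(1,-1,0)'$ is an eigenvector of $M$ with eigenvalue $1.8$. On its orthogonal complement, $M$ has diagonal entries $2.4$ and $\sqrt{D-1}\,(1-4/D)$, and an off-diagonal entry below $1/2$. Hence $\mu_3=1.8$, and $\mathbb P(\hat K=3)\to1$ for every $\epsilon\le0.4$.

For the unnormalized matrix $B$, the corresponding population eigenvalues are $5.4$, a number in $(0,7.2]$, and a number above $95$. Since $7.2^2<95$, only the largest meets the Kesten–Stigum condition.

## 5 Discussion

Under (A1) and (A2), Euclidean column normalization gives the non-backtracking matrix a noise bound that does not have to be estimated and does not grow with hubs or dense communities.

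This has a cost. For two symmetric communities, the Kesten–Stigum condition uses the square root of the size-biased mean of $d_i-1$, whereas $\mu_2$ uses the size-biased mean of $\sqrt{d_i-1}$. By Jensen's inequality our condition is more demanding, with equality for regular graphs. Example 3 shows that the comparison can be reversed by an unbounded factor when densities differ.

We have not proved the results for simple graphs with $\|\Omega\|_F\to\infty$ or for growing $K$. We also do not analyse $N^{L_\tau}$ itself. The error in Theorem 4 is weighted by $d_i^2$, so under heavy tails it says little about nodes of low degree.

## Appendix: Proofs

Sections A.1–A.5 concern the class model.

### A.1 Anticommuting variables

An *even* generator commutes with everything, and *odd* generators anticommute with each other. A covariance is symmetric on even generators, antisymmetric on odd ones, and zero between the two kinds. Its *Wick functional* sends a product of generators, repeated or not, to the sum over all pairings of the products of covariances. Each term carries the sign needed to bring the paired odd factors together. By multilinearity, the same rule holds for products of linear combinations of generators.

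Attach odd generators $\psi_e^1,\dots,\psi_e^{2k}$ to each half-edge. Let $J_{2t-1,2t}=1=-J_{2t,2t-1}$, with all other entries zero. For $D\in\{\Pi,W\}$, let $\langle\cdot\rangle_D$ be the Wick functional with $\operatorname{cov}(\psi_e^j,\psi_f^{j'})=J_{jj'}D_{ef}$. Then
$$\Big\langle\prod_{t=1}^k\psi_{e_t}^{2t-1}\psi_{f_t}^{2t}\Big\rangle_W=\prod_{t=1}^kW_{e_tf_t}.\tag{A.1}$$

Expansion in principal minors gives $\langle\exp(\psi^2\cdot R\psi^1)\rangle_W=\det(I-WR)$ for any matrix $R$. Take $k=2$ and put
$$F=\exp(z\,\psi^2\cdot Q\psi^1+\bar z\,\psi^4\cdot Q\psi^3).$$
The determinant identity and its derivative in $R$ give, for real $u,w$,
$$\langle F\rangle_W=|\chi(z)|^2,\qquad \big\langle(u\cdot\psi^1)(w\cdot\psi^2)(u\cdot\psi^3)(w\cdot\psi^4)F\big\rangle_W=|\chi(z)\,u'G(z)w|^2.\tag{A.2}$$
Note that $\chi G$ is a polynomial in $z$.

For $s\subset\{1,\dots,2k\}$, let $\psi_e^s$ be the ordered product of the $\psi_e^j$ with $j\in s$. Call $s$ even or odd according to $|s|$. Order the half-edges node by node, and expand any polynomial as
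$$P=\sum_{\mathbf s}P(\mathbf s)\prod_e\psi_e^{s_e}.$$
Since $Q$ is block diagonal, $F=\prod_iF_i$, where $F_i$ is even and involves only the half-edges of $i$.

### A.2 An inequality at one node

Fix a node $i$ of degree $d$, a subset $O$ of its half-edges, and odd sets $\mathbf s_O=(s_e)_{e\in O}$. For each other half-edge $e\in i$, take a vector $x_e\in\mathbb C^8$ indexed by the even subsets of $\{1,2,3,4\}$. Define
$$T_i(\mathbf s_O;x)=\sum_{(s_e)_{e\notin O}\text{ even}}F_i(\mathbf s)\prod_{e\notin O}x_e^{s_e},\qquad \|x\|_r^2=|x^\emptyset|^2+r^2\sum_{s\ne\emptyset}|x^s|^2 .$$

**Lemma 5.** *Let $|z|\le r\le1$. If $O=\emptyset$, then*
$$|T_i|\le\prod_{e\in i}\|x_e\|_r .$$
*Otherwise $T_i=0$ unless $|O|\in\{2,4\}$, and with an absolute constant $C$,*
$$|T_i|\le C\prod_{e\in O}d^{-|s_e|/4}\prod_{e\notin O}\|x_e\|_r .$$

*Proof.* If $d=1$, then $F_i=1$ and the claim is clear. Let $d\ge2$ and $y=(d-1)^{-1/2}$. Absorbing $\sqrt z$ and its conjugate into the generators multiplies $|x^s|$ by $|z|^{|s|/2}$. We may therefore take $z=r=1$.

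On one half-edge, write
$$p=1-y\psi^2\psi^1,\qquad p_*=1+(d-1)y\psi^2\psi^1,$$
and define $\tilde p,\tilde p_*$ in the same way from $\psi^4\psi^3$. Since $(d-1)y^2=1$, the elements $\sqrt{(d-1)/d}\,p$ and $p_*/\sqrt d$ are orthonormal in the basis $(1,\psi^2\psi^1)$. With $\Psi^j=\sum_{e\in i}\psi_e^j$, we have
$$F_i=(1+y\Psi^2\Psi^1)(1+y\Psi^4\Psi^3)\prod_{e\in i}p_e\tilde p_e .\tag{A.3}$$
We regard a vector $x$ as the linear functional $x(\psi^s)=x^s$.

*The case $O=\emptyset$.* Here $T_i$ is a symmetric multilinear form. By Banach's theorem (1938), such a form on a complex Hilbert space has the same norm as its restriction to the diagonal. It therefore suffices to take all $x_e=x$.

The factor of (A.3) involving $\psi^1,\psi^2$ equals
$$\frac1d\sum_e p_{*,e}\prod_{f\ne e}p_f+y\sum_{e\ne f}\psi_e^2\psi_f^1\prod_{e'\ne e,f}p_{e'} .$$
Multiply by the other factor and keep the terms that are even at every half-edge. With $L=x(p\tilde p)$, this gives
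$$T_i=L^{d-2}\Big[\frac1dL\,x(p_*\tilde p_*)+\frac{d-1}d\,x(p_*\tilde p)\,x(p\tilde p_*)\pm d\,x^{13}x^{24}\pm d\,x^{14}x^{23}\Big].$$
Denote the bracket by $\beta_0$. The inequality of arithmetic and geometric means gives
$$|T_i|^{2/d}\le\frac{d-2}d|L|^2+\frac2d|\beta_0|.$$
Applying $2|\alpha\alpha'|\le|\alpha|^2+|\alpha'|^2$ to each product in $\beta_0$, we obtain
$$\begin{aligned}|T_i|^{2/d}\le{}&\frac{(d-1)^2}{d^2}|x(p\tilde p)|^2+\frac{d-1}{d^2}\big(|x(p_*\tilde p)|^2+|x(p\tilde p_*)|^2\big)+\frac1{d^2}|x(p_*\tilde p_*)|^2\\&+|x^{13}|^2+|x^{24}|^2+|x^{14}|^2+|x^{23}|^2 .\end{aligned}$$
By orthonormality, the right side is exactly $\|x\|^2$.

*The case $O\neq\emptyset$.* Normalize $\|x_e\|=1$ and put $\varsigma_e^2=1-(\frac{d-1}d)^2|x_e(p\tilde p)|^2$. The unit vector $\frac{d-1}dp\tilde p$ has nonconstant coefficients at most $y$ in modulus. Hence, for nonempty even $s$,
$$|x_e(p\tilde p)|\le\tfrac d{d-1}\exp(-\varsigma_e^2/2),\qquad |x_e(\psi^sp\tilde p)|\le C(y+\varsigma_e).$$

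Expanding the first two factors of (A.3) places at most four generators on half-edges, each with weight $y^{1/2}$. Exactly the half-edges of $O$ must receive an odd number of them, so $|O|\in\{2,4\}$. Including its factor $p_e\tilde p_e$, a half-edge $e\in O$ contributes at most $Cy^{|s_e|/2}$.

At most two half-edges outside $O$ receive generators. Summing over the position of one of them costs at most
$$Cy\sum_e(y+\varsigma_e)\le C(1+\|\varsigma\|).$$
The remaining half-edges contribute at most $C\exp(-\|\varsigma\|^2/2)$. The claim follows because $(1+t)^2\exp(-t^2/2)$ is bounded. ∎

### A.3 Averaging over the matching

Let $k$ be any fixed integer. For matched $e,f$, put $\beta(s,t)=\langle\psi_e^s\psi_f^t\rangle_\Pi$. This is a signed permutation matrix which preserves $|s|$. It satisfies $\beta(t,s)=(-1)^{|s|}\beta(s,t)$, $\beta(\emptyset,\emptyset)=1$ and $\beta(\{j\},\{j'\})=J_{jj'}$.

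For each class, introduce generators $g_a^s$ of the parity of $s$, and odd generators $\eta_a^j$. Their only nonzero covariances are
$$\operatorname{cov}(g_a^s,g_{\bar a}^t)=\beta(s,t),\qquad \operatorname{cov}(\eta_a^j,\eta_{\bar a}^{j'})=-J_{jj'}/m_a .$$
Write $\langle\cdot\rangle$ for their Wick functional. In $\langle\prod_eg_{a(e)}^{s_e}\rangle$ only admissible matchings contribute, and the term of $\Pi$ is $\langle\prod_e\psi_e^{s_e}\rangle_\Pi$, including its sign. Moreover, replacing $\psi_e$ by $\psi_e+\eta_{a(e)}$ changes the covariance from $\Pi$ to $W$.

Expand $(\psi+\eta_a)^s=\sum_{t\subset s}\pm\eta_a^{s\setminus t}\psi^t$. With the same signs, define
$$h_a^s=\sum_{t\subset s}\pm\eta_a^{s\setminus t}g_a^t,\qquad P[h]=\sum_{\mathbf s}P(\mathbf s)\prod_eh_{a(e)}^{s_e}.$$
If $\mathcal N$ is the number of admissible matchings, the two preceding observations give
$$\mathbb E\langle P\rangle_W=\mathcal N^{-1}\langle P[h]\rangle .\tag{A.4}$$

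*Even generators.* On even sets, $\beta$ is a real symmetric orthogonal matrix, so the even generators can be realized as Gaussian variables. If $a\ne\bar a$, let $g_a$ be a standard complex Gaussian vector and put $g_{\bar a}=\beta\overline{g_a}$. If $a=\bar a$, apply the unitary square root of $\beta$, with eigenvalues $1$ and $\mathrm i$, to a standard real Gaussian vector. Put
$$X_a=|g_a^\emptyset|^2=g_a^\emptyset g_{\bar a}^\emptyset,\qquad Y_a=\sum_{s\ne\emptyset\text{ even}}|g_a^s|^2,\qquad Z_a=\max\{X_a+r^2Y_a,\ m_a/10\},$$
$$\Lambda=1+\sum_a\Big(Y_a+\frac{|X_a-m_a|}{\sqrt{m_a}}\Big).$$
Then $X_a\le2\Lambda m_a$ and $\mathcal N=\mathbb E\prod_aX_a^{m_a/2}$.

*Odd generators.* Given the Gaussian variables, the odd generators form an algebra $\mathcal G$ of bounded dimension. We use the following generators for it:

- $\eta_a^j$, with weight $m_a^{-1/4}$;
- $\zeta_a^j=g_a^{\{j\}}+g_a^\emptyset\eta_a^j$, with weight $m_a^{-1/4}$;
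- $g_a^s$ for odd $s$ with $|s|\ge3$, with weight $1$.

Let $\|\cdot\|_{\mathcal G}$ be the weighted $\ell_1$ norm of the coefficients, where the weight of a monomial is the product of the weights of its generators. This norm is submultiplicative. Since $\|g_a^{\{j\}}\|_{\mathcal G}\le C\sqrt\Lambda\,m_a^{1/4}$, we have
$$h_a^\emptyset=g_a^\emptyset,\qquad \|h_a^{\{j\}}\|_{\mathcal G}=\|\zeta_a^j\|_{\mathcal G}=m_a^{-1/4},\qquad \|h_a^s\|_{\mathcal G}\le C\sqrt\Lambda\quad(|s|\ge2).\tag{A.5}$$

**Lemma 6.** *Fix $k$, $q$ and $r\in(0,1)$. There are constants $\epsilon_0>0$ and $C$ with the following property. If*
$$\|P[h]\|_{\mathcal G}\le L\exp(\epsilon_0\Lambda)\prod_eZ_{a(e)}^{1/2}$$
*for all values of the Gaussian variables, then $|\mathbb E\langle P\rangle_W|\le CL$.*

*Proof.* We have
$$\operatorname{cov}(\zeta_a^j,\zeta_{\bar a}^{j'})=J_{jj'}(1-X_a/m_a),\qquad |\operatorname{cov}(\zeta_a^j,\eta_{\bar a}^{j'})|\le\sqrt{X_a}/m_a .$$
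Thus the covariance of any two of the chosen generators is at most $C\Lambda$ times the product of their weights. The Wick functional on $\mathcal G$ therefore has norm at most $C\Lambda^C$. By (A.4), it suffices to show that
$$\mathbb E\Big[\exp(2\epsilon_0\Lambda)\prod_aZ_a^{m_a/2}\Big]\le C\mathcal N .$$

Both sides factor over the orbits $\{a,\bar a\}$. Fix an orbit of size $\kappa\in\{1,2\}$, and put $p=\kappa m_a/2$ and $b=2^{2k-1}-1$. The variables $X=X_a$ and $Y=Y_a$ are independent gamma variables with shapes $\kappa/2$ and $b\kappa/2$ and common rate $\kappa/2$. By Stirling's formula, $\mathbb EX^p\ge c(m_a/3)^p$. The contribution of $Z_a=m_a/10$ is at most $C(m_a/10)^p\exp(4\epsilon_0\sqrt{m_a})\le C\,\mathbb EX^p$.

In the other contribution, substitute $Y\to Y/r^2$ and put $T=X+Y$. If $\epsilon_0$ is small in terms of $r$, this contribution is at most
$$C\,\mathbb E\big[T^p\exp\big(4\epsilon_0|T-m_a|/\sqrt{m_a}-cY\big)\big].$$
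The ratio $Y/T$ is independent of $T$ and has the $\mathrm{Beta}(b\kappa/2,\kappa/2)$ law. Hence $\mathbb E[\exp(-cY)\mid T]\le CT^{-b\kappa/2}$. Multiplying the density of $T$ by this power gives a constant times the density of $X$. The bound becomes
$$C\,\mathbb E\big[X^p\exp(4\epsilon_0|X-m_a|/\sqrt{m_a})\big]\le C\,\mathbb EX^p .$$
The last inequality holds because the law of $X$ tilted by $X^p$ is gamma with mean $m_a+1$ and rate $\kappa/2$. ∎

Applying Lemma 6 to (A.1), and using (A.5) and $Z_a\ge m_a/10$, we obtain
$$\Big|\mathbb E\prod_{t=1}^kW_{e_tf_t}\Big|\le C\prod_{e\text{ occurs once}}m_{a(e)}^{-3/4}\prod_{e\text{ occurs more than once}}m_{a(e)}^{-1/2}.\tag{A.6}$$

### A.4 The second moment of the characteristic polynomial

**Lemma 7.** *Fix $q$ and $r\in(0,1)$, and let $d_{\max}\le\sqrt m$. For $|z|\le r$ and deterministic real $u,w$,*
$$\mathbb E|\chi(z)|^2\le C,\qquad \mathbb E|\chi(z)u'G(z)w|^2\le C\|u\|^2\|w\|_*^2/m .$$

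*Proof.* Normalize $\|u\|=\|w\|_*=m^{1/4}$ and put $b_e=|u_e|+|w_e|$. Then $\|w\|_\infty\le1$ and $\sum_eb_e^2\le4\sqrt m$.

Adjoin odd generators $\alpha_1,\dots,\alpha_4$ of weight one to $\mathcal G$. With $u^1=u^3=u$ and $u^2=u^4=w$, put
$$F^\alpha=F\prod_e\prod_{j=1}^4(1+\alpha_ju_e^j\psi_e^j).$$
Up to sign, the two polynomials in (A.2) are the coefficients of $1$ and of $\alpha_1\alpha_2\alpha_3\alpha_4$ in $F^\alpha$. It therefore suffices to verify the hypothesis of Lemma 6 for $F^\alpha[h]$, with $L=C$. We have
$$F^\alpha[h]=\sum_{\mathbf s}F(\mathbf s)\prod_eH_e^{s_e},\qquad H_e^s=\sum_{t\cap s=\emptyset}\pm\,\alpha^t\Big(\prod_{j\in t}u_e^j\Big)h_{a(e)}^{s\cup t}.\tag{A.7}$$
The product over $j\in t$ has modulus at most $b_e$ if $|t|=1$, and at most $b_e^2$ if $|t|\ge2$. With $a=a(e)$, (A.5) gives
$$\begin{aligned}\|H_e^\emptyset-g_a^\emptyset\|_{\mathcal G}&\le C\sqrt\Lambda\,c_e,&&c_e=b_em_a^{-1/4}+b_e^2,\\ \|H_e^s\|_{\mathcal G}&\le C\sqrt\Lambda\,(m_a^{-1/4}+b_e+b_e^2),&&|s|=1,\\ \|H_e^s\|_{\mathcal G}&\le C\sqrt\Lambda\,(1+b_e^2),&&|s|\ge2.\end{aligned}\tag{A.8}$$

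Group the terms of (A.7) by the set $O$ of half-edges with odd $s_e$, and by $\mathbf s_O$. Only groups with $|O|\le C$ contribute, because $\mathcal G$ has boundedly many generators. A group equals
$$T(H^{\rm even})\prod_{e\in O}H_e^{s_e},\qquad T=\prod_iT_i,$$
where $H_e^{\rm even}=(H_e^s)_{s\text{ even}}$. In Lemma 5 the constant is one at every node that does not meet $O$. Hence, for complex vectors $x_e$,
$$|T(x)|\le C\prod_{e\in O}d_{v(e)}^{-|s_e|/4}\prod_{e\notin O}\|x_e\|_r .\tag{A.9}$$

*Even factors.* Write $H_e^{\rm even}=g_{a(e)}+\sum_{\mathfrak m}n_{e,\mathfrak m}\mathfrak m$, where $\mathfrak m$ runs over the nonconstant even monomials of $\mathcal G$, scaled to norm one. Replacing each $\mathfrak m$ by a complex variable $t_{\mathfrak m}$ gives vectors $x_e(t)$. Only Taylor coefficients of $T(x(t))$ of bounded order survive the substitution $t_{\mathfrak m}=\mathfrak m$. For fixed $\theta\in(0,1)$, Cauchy's estimate therefore gives
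$$\|T(H^{\rm even})\|_{\mathcal G}\le C_\theta\max_{|t_{\mathfrak m}|\le\theta}|T(x(t))|.$$
On this polydisc, (A.8) implies
$$\|x_e(t)\|_r^2\le Z_a+C\theta\Lambda\big(\sqrt{m_a}\,c_e+c_e^2+1+b_e^4\big).$$
By Cauchy–Schwarz, $\sum_{e\in\mathcal E_a}c_e\le6\sqrt{m_a}$. Also $\sum_eb_e^4\le16m$. The expression in parentheses thus sums over $\mathcal E_a$ to at most $Cm_a$. Since $Z_a\ge m_a/10$,
$$\prod_{e\notin O}\|x_e(t)\|_r\le C\exp(C\theta\Lambda)\prod_{e\in O}m_{a(e)}^{-1/2}\prod_{e\in\mathcal E}Z_{a(e)}^{1/2}.\tag{A.10}$$

*Odd factors.* Put
$$\omega_i=\sum_{e\in i}\Big(m_{a(e)}^{-3/4}+(d_im_{a(e)})^{-1/2}+\frac{b_e+b_e^2}{\sqrt m}\Big).$$
The set $O$ meets every node in $0$, $2$ or $4$ half-edges. Combining (A.8)–(A.10) and summing over the groups gives
$$\|F^\alpha[h]\|_{\mathcal G}\le C_\theta\Lambda^C\exp(C\theta\Lambda)\prod_i(1+\omega_i^2+\omega_i^4)\prod_eZ_{a(e)}^{1/2}.$$
By Cauchy–Schwarz and $d_{\max}\le\sqrt m$,
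$$\sum_i\omega_i^2\le C\Big(d_{\max}\sum_em_{a(e)}^{-3/2}+\sum_em_{a(e)}^{-1}+\frac{d_{\max}}m\sum_eb_e^2+\frac1m\Big(\sum_eb_e^2\Big)^2\Big)\le C .$$
The product over $i$ is therefore bounded. Choose $\theta$ with $C\theta\le\epsilon_0/2$ and apply Lemma 6. ∎

### A.5 Proof of Theorem 2

**Lemma 8.** *Fix $q$ and $\ell$. If $d_{\max}/m\to0$, then $\limsup\mathbb E[(\operatorname{tr}(WQ)^\ell)^2]\le3q^2\ell^2$.*

*Proof.* Expand the square as a sum over two closed walks on half-edges, each alternating between $W$-steps and $Q$-steps. Group the terms by the pattern of equalities among the $4\ell$ positions. The number of patterns depends only on $\ell$.

The $Q$-steps divide the distinct half-edges of a pattern into connected components. Each component lies in one node $i$ and has $h\ge2$ half-edges, of which $s$ occur only once. Each occurrence carries the weight $(d_i-1)^{-1/4}\le1$.

Put $\pi_i=\sum_{e\in i}1/m_{a(e)}$, so that $\sum_i\pi_i=q$ and $\max_i\pi_i\to0$. By Hölder's inequality,
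$$(d_i-1)^{-1/2}\sum_{e\in i}m_{a(e)}^{-1/2}\le2\pi_i^{1/2},\qquad (d_i-1)^{-1/4}\sum_{e\in i}m_{a(e)}^{-3/4}\le2\pi_i^{3/4}.$$
By (A.6), a component contributes a factor of at most $C\sum_i\pi_i^{h/2+s/4}$. This factor is always bounded, and it tends to zero unless $h=2$ and $s=0$. We may therefore assume that every visited half-edge occurs at least twice, and that the $Q$-steps form a perfect matching of the visited half-edges.

A $W$-step joins $\mathcal E_a$ to $\mathcal E_{\bar a}$ and satisfies $|W_{ef}|\le\min\{1,\Pi_{ef}+1/m_a\}$. The expected product is thus at most $C\prod m_a^{-1}$, with one factor for each distinct unordered $W$-step. This improves on (A.6) by a factor $m^{-1/2}$ unless the $W$-steps also form a perfect matching. In that case each step is used at least twice, and $W_{ef}^2\le\Pi_{ef}+m_a^{-2}$ bounds the expectation by $(1+o(1))\prod m_a^{-1}$.

In the remaining patterns, each walk winds around an alternating cycle of $2j$ half-edges, where $j$ divides $\ell$. Every step is used at least twice. The total weight of the rooted cycles of this length is at most
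$$(1+o(1))\operatorname{tr}\big(USU'(Q\circ Q)\big)^j\le q+o(1),$$
because the entrywise square $Q\circ Q$ is symmetric with row sums at most one. Two walks on different cycles contribute at most $(q\ell)^2+o(1)$. Two walks on the same cycle contribute at most $2q\ell^2+o(1)$, since the second is determined by its starting point. ∎

Now take any sequence of class models with $m\to\infty$ and $d_{\max}\le\sqrt m$. For a random polynomial $p$ and $r<r'<1$, Cauchy's formula gives
$$\mathbb E\sup_{|z|\le r}|p(z)|^2\le C\sup_{|z|=r'}\mathbb E|p(z)|^2.\tag{A.11}$$
By Lemma 7 and Montel's theorem, $\chi$ is tight in the space of analytic functions on the open unit disc.

Let $\chi_\infty$ be a subsequential limit in law. Then $\chi_\infty(0)=1$, and near zero
$$\chi_\infty(z)=\exp\Big(-\sum_{\ell\ge1}t_\ell z^\ell/\ell\Big).$$
Each $t_\ell$ is a fixed polynomial in the Taylor coefficients, so it is the limit in law of $\operatorname{tr}(WQ)^\ell$. Lemma 8 and Fatou's lemma give $\mathbb E|t_\ell|^2\le3q^2\ell^2$. The series therefore converges almost surely on the whole open disc, and $\chi_\infty$ has no zero there.

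Hence $1/\min_{|z|\le r}|\chi(z)|$ is bounded in probability. Because the sequence of models was arbitrary, there is $c=c(q,r,\delta)>0$ such that
$$\mathcal H=\Big\{\min_{|z|\le r}|\chi(z)|\ge c\Big\}$$
has probability at least $1-\delta$ whenever $m\ge1/c$. On $\mathcal H$, the spectral radius of $WQ$ is below $1/r$. Applying (A.11) and Lemma 7 to $\chi\,u'Gw$ proves (3.1). ∎

### A.6 Proof of Theorem 3

Give each half-edge the class formed by its own type and the type of its partner. Every such assignment admits the same number of matchings. The classes are therefore assigned uniformly within each type, and independently across types. Given the classes, Theorem 2 applies.

We have $\Phi=U\phi$ for a deterministic $q\times K$ matrix $\phi$ with orthonormal columns, and $\phi'S\phi=\Gamma$. Complete $\phi$ to an orthogonal matrix $(\phi,\phi_\perp)$ and put $U_\perp=U\phi_\perp$.

*Step 1: the additional class directions.* Let $u=U_\perp x$ for a deterministic unit vector $x$. Within each type, $u$ is a uniformly permuted vector with sum zero. Its distinct coordinates thus have nonpositive covariances. Since $Q\ge0$ has columns of length at most one, for every deterministic $w$ we get
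$$\mathbb E\|Qu\|^2\le1,\qquad \mathbb E(w'u)^2\le2\|w\|^2/m.\tag{A.12}$$

Within each type, every power sum of $u$ is at most one in modulus. A fourth moment of coordinates of $u$ is therefore at most $C\prod p_e$ in modulus, where $p_e=1/m_{\sigma(e)}$ and the product runs over the distinct half-edges involved. The row sums of $Q$ are at most $\sqrt{d_{\max}}$, so
$$\mathbb E(u'Qu)^2\le C\Big(\sum_{e,f}Q_{ef}^2p_ep_f+\sum_ep_e(Qp)_e^2+(p'Qp)^2\Big)\le\frac Cm.\tag{A.13}$$

We also have $\|Q\|\le\sqrt{d_{\max}}$. For every unit vector $x\in\mathbb R^q$ and large $n$, $\|QUx\|_\infty\le\sqrt{d_{\max}/m}\le m^{-1/4}$, and hence $\|QUx\|_*\le\|QUx\|+1$.

*Step 2: reduction to a $K\times K$ determinant.* Fix $r<1$ and put $\varepsilon_n=d_{\max}/\sqrt m$. By Theorem 2, $\chi$ has no zero in $|z|\le r$ with probability tending to one. All estimates below are uniform on this disc. Define
$$\Sigma(z)=U'QU+z\,U'QG(z)QU .$$
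From $N^B=WQ+USU'Q$ and $(I-zWQ)^{-1}=I+zGQ$, we obtain
$$\det(I-zN^B)=\chi\det(I-zS\Sigma),\qquad (I-zN^B)(I+zGQ)U=U(I-zS\Sigma).\tag{A.14}$$

Put $\tilde\nu=\phi'\Sigma\phi$ and $\Delta=\Sigma-\phi\tilde\nu\phi'$. By (3.1), (A.12), (A.13) and polarization,
$$\tilde\nu=\nu+z\,O_P(\varepsilon_n),\qquad \|\Delta\|=O_P\big(\sqrt{d_{\max}/m}\big).$$
Thus $S-z\Delta$ is invertible with probability tending to one, and
$$\tilde\Gamma:=\phi'(S-z\Delta)^{-1}\phi=\Gamma+O_P\big(\sqrt{d_{\max}/m}\big).$$
Moreover,
$$\det(S-z\Sigma)=\det(S-z\Delta)\det(I-z\tilde\nu\tilde\Gamma).$$

By (A2), $\nu^{1/2}\tilde\nu^{-1}\nu^{1/2}=I+zO_P(\varepsilon_n)$. Since $\|\nu\|\le\sqrt{d_{\max}}$, also $\nu^{1/2}\tilde\Gamma\nu^{1/2}=M+O_P(\varepsilon_n)$. Therefore
$$I-z\tilde\nu\tilde\Gamma=\tilde\nu\nu^{-1/2}\big(I-z(M+E(z))\big)\nu^{-1/2},\tag{A.15}$$
where $E$ is analytic and $\gamma:=\varepsilon_n+\sup_{|z|\le r}\|E(z)\|=O_P(\varepsilon_n)$.

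*Step 3: counting zeros.* Take $r=1/\varrho$. By (A.14) and (A.15), the eigenvalues of $N^B$ with $|\lambda|\ge\varrho$ are the zeros of $\det(\lambda I-M-E(1/\lambda))$, with the same multiplicities.

Since $M$ is symmetric, for every $t\in[0,1]$ the zeros of $\det(\lambda I-M-tE(1/\lambda))$ in this region lie within $\gamma$ of its spectrum. Consider the union of the discs of radius $2\gamma$ around the $\mu_k$. With probability tending to one, it does not meet the circle $|\lambda|=\varrho$. By the argument principle, each of its components outside that circle contains the same number of zeros for all $t$. This gives the pairing in part 2, with error at most $4K\gamma$.

For part 1, pass to any subsequence along which every $|\mu_k|$ converges in $[0,\infty]$. Apply part 2 with some $\varrho\in(1,1+\epsilon)$ that differs from all the limits, and note that $\operatorname{rank}M=\operatorname{rank}\Gamma$. ∎

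### A.7 Proof of Theorem 4

Put $\rho=\max_k\rho_k\ge1$. Then $\|\nu\|\le\|Q\Phi\|\le\sqrt\rho$. Let
$$r_0=\frac{1+\epsilon}{|\mu_K|}\le r=\frac{1+\epsilon}{1+2\epsilon}.$$
By Theorem 3, with probability tending to one, the circle $|z|=r_0$ encloses the reciprocals of the $K$ outliers and of no other eigenvalue. Hence the real matrix
$$\Xi=-\frac1{2\pi\mathrm i}\oint_{|z|=r_0}(I-zN^B)^{-1}\Pi\Phi\,\nu\,dz$$
has its columns in $\mathcal X$.

By (A.14), the integrand equals $(I+zGQ)U\xi$, where
$$\xi=(S-z\Sigma)^{-1}\phi\nu=(S-z\Delta)^{-1}\phi R\nu,\qquad R=(I-z\tilde\nu\tilde\Gamma)^{-1}.$$
On the circle, $\|(I-zM)^{-1}\|\le1/\epsilon$. By (A3), $\nu$ has bounded condition number, so (A.15) gives
$$R=\nu^{1/2}(I-zM)^{-1}\nu^{-1/2}+o_P(1).$$
With probability tending to one, $\xi_2=\phi_\perp'\xi$ therefore has norm at most $C\sqrt\rho$. For $\xi_1=\phi'\xi$, we have
$$\xi_1=\tilde\Gamma R\nu=z^{-1}\tilde\nu^{-1}(R-I)\nu=z^{-1}\big(\nu^{-1/2}(I-zM)^{-1}\nu^{1/2}-I+o_P(1)\big).$$

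The function $z^{-1}(I-zM)^{-1}$ has all its poles inside the circle and decays like $z^{-2}$, so its integral vanishes. Consequently,
$$\Xi=\Phi(I+o_P(1))+\Xi_1,\qquad \Xi_1=-\frac1{2\pi\mathrm i}\oint\big(U_\perp\xi_2+GQ\Phi\,z\xi_1+zGQU_\perp\xi_2\big)\,dz .$$

Here $z\xi_1$ is bounded with probability tending to one, $\|QU_\perp\|=O_P(1)$, and the circle has length $O(1/|\mu_K|)$. By (3.1) and (A.12), for every $\delta>0$ and large $n$ there is an event $\mathcal H'$ of probability at least $1-\delta$ such that, for all deterministic $u$,
$$\mathbb E\big[1_{\mathcal H'}\|u'\Xi_1\|^2\big]\le\frac{C_\delta\,\rho\,\|u\|^2}{m\mu_K^2}.$$

Apply this bound to the rows of $\mathcal I$, whose squared lengths sum to $|\mathcal E|\le Cm$. Apply it also to the columns of $\mathcal I'V$, whose squared lengths are at most $d_{\max}$. We obtain
$$\|\mathcal I\Xi_1\|_F=O_P(\sqrt\rho/|\mu_K|),\qquad V'\mathcal I\Xi=\operatorname{diag}(\sqrt{\rho_k})+o_P(\sqrt\rho).$$
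By (A3), the second matrix has an inverse of norm $O_P(\rho^{-1/2})$. Thus $\mathcal I\Xi$ has rank $K$ and spans $\mathcal I\mathcal X$, and
$$\tan\angle(\hat V,V)=\big\|(I-VV')\mathcal I\Xi_1(V'\mathcal I\Xi)^{-1}\big\|=O_P(|\mu_K|^{-1}).$$

The last step is the standard k-means argument, as in Lei and Rinaldo (2015). After a rotation, which does not affect k-means, $\|\hat V-V\|_F=O_P(|\mu_K|^{-1})$. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis. The normalized $i$-th row of $\hat V$ is within $2\|\hat V_i-V_i\|/\|V_i\|$ of $\mathbf e_{\sigma(i)}$. By (A3), $\|V_i\|^2$ is comparable to the weight $d_i^2/\sum_jd_j^2$. The true partition therefore has weighted cost $O_P(\mu_K^{-2})$, and so does the computed one.

Call a node bad if its computed center is at distance at least $1/\sqrt2$ from $\mathbf e_{\sigma(i)}$. By the triangle inequality, the bad nodes have total weight $O_P(\mu_K^{-2})$. If this weight is smaller than the weight of every community, then each community contains a good node. In that case all good nodes are labelled correctly, up to a permutation. Otherwise the bad weight is bounded below by (A3), so the Hamming error is again at most a constant times the bad weight. ∎
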